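\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers,sort&compress]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Set}{\mathcal{S}}
\newcommand{\la}{\lambda}
\newcommand{\be}{\beta}
\newcommand{\te}{\theta}
\newcommand{\hte}{\hat{\theta}}
\newcommand{\hL}{\hat{L}}
\newcommand{\mtr}{\mathrm{tr}}
\newcommand{\rank}{\mathrm{rank}}

\title{A Short Proof of the Excess Loss Bound for\\
Bidirectional Random Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of Lan and Yang's excess loss bound
for ordinary least squares (OLS) fitted to $(WXR, WY)$, where
$(X,Y)$ is a fixed design sample and $W, R$ are Gaussian projections.
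We show that applying $W$ multiplies the expected loss by at most
one of the constants already present in their bound. The proof
compares two training residuals and expands one square. It is
self-contained, holds whether the loss is measured on the training
labels or on fresh labels, and lowers one coefficient of the bound.
\end{abstract}

\section{Introduction}

OLS regression can be made cheaper by randomly compressing its
features \cite{maillard2009,kaban2014,thanei2017} or its observations
\cite{sarlos2006,raskutti2016,bartan2020,epperly2026}. Lan and Yang
\cite[Theorem 3.2]{lan2026} bound the excess loss when both are
compressed. Their proof, the only one we know of, introduces a
sketched population loss and its minimizer. It shows that the
estimator is unbiased for this minimizer, signs a cross term, controls
a variance by the largest singular value of the sketch, and then
returns to the unsketched loss.

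This paper removes the auxiliary loss, its minimizer and the three
claims about them. We compare the doubly compressed estimator directly
with the estimator that compresses only the features. Their expected
training losses are within a factor $C_2 \geq 1$, and passing to fresh
labels adds no more to the former than to the latter. Their expected
losses are therefore within the same factor. The theorem follows on
multiplying Kab\'an's bound \cite{kaban2014} by $C_2$; we include the
few lines that prove that bound.

\section{Preliminaries}

We work in the setting of \cite{lan2026}. The design
$X \in \R^{n \times p}$ and the vector $\be_* \in \R^p$ are fixed, and
\begin{equation}
Y = X\be_* + E, \qquad \E[E] = 0, \qquad \E[EE^T] = \sigma^2 I_n .
\end{equation}
Throughout, $p_1 < \min(p,n_1)$ and $n_1 < n$. The entries of
$R \in \R^{p \times p_1}$ are i.i.d.\ $N(0,1/p_1)$, those of
$W \in \R^{n_1 \times n}$ are i.i.d.\ $N(0,1/n)$, and $R, W, E$ are
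independent. An $\E$ with no subscript averages over all three.

Write $A = XR$. The OLS estimators on $(A,Y)$ and on $(WA,WY)$ are
\begin{equation}
\hte_R = A^+ Y \qquad \text{and} \qquad \hte_{RW} = (WA)^+ WY,
\end{equation}
where $+$ denotes the pseudoinverse. No rank condition on $X$ is needed.

Let $Y'$ be a fresh, independent copy of $Y$. The true model has loss
$L(\be_*) = \frac1n \E_{Y'}\|X\be_* - Y'\|^2 = \sigma^2$.
The loss and the training loss of $\te \in \R^{p_1}$ are
\begin{equation}
\label{eq:losses}
L_R(\te) = \frac1n \E_{Y'} \|A\te - Y'\|^2
= \sigma^2 + \frac1n \|A\te - X\be_*\|^2,
\qquad
\hL(\te) = \frac1n \|A\te - Y\|^2 .
\end{equation}
Finally, put $\Sigma = \frac1n X^TX$, $M = \Sigma + \mtr(\Sigma) I_p$
and $\|\be\|_M^2 = \be^T M \be$, and let $\la_\uparrow(W)$ be the
largest singular value of $W$.

\subsection{The Sketching Constant}

Let $\Set$ be the span of $Y$ and the columns of $A$, and let
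$\la_{\downarrow\Set}(W)$ be the minimum of $\|Wz\|$ over unit vectors
$z \in \Set$ (say $1$ if $\Set = \{0\}$). As in \cite{lan2026}, we
assume $0 < \E\,\hL(\hte_{RW}) < \infty$ and set
\begin{equation}
\label{eq:la0}
\la_0 = \frac{\E\big[\la^2_{\downarrow\Set}(W)\, \hL(\hte_{RW})\big]}
{\E\,\hL(\hte_{RW})} .
\end{equation}
The space $\Set$ is independent of $W$ and has dimension at most
$p_1 + 1 \leq n_1$, so the Gaussian matrix $W$ is almost surely
injective on it. Hence $\la_0 > 0$.

\section{Main Result}

We start with the bound for feature compression alone, which is proved
in Appendix \ref{app:kaban}.

\begin{theorem}[Kab\'an \cite{kaban2014}]
\label{thm:kaban}
In the above setting,
\begin{equation}
\E\, L_R(\hte_R) - L(\be_*)
\leq \sigma^2 \frac{p_1}{n} + \frac{1}{p_1}\|\be_*\|_M^2 .
\end{equation}
\end{theorem}

The theorem we reprove, with its original constants, is the following.

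\begin{theorem}[Lan and Yang \cite{lan2026}]
\label{thm:main}
Let $C_1 = \E[\la_\uparrow^2(W)]\,\la_0^{-1}$,
$C_2 = \frac{n_1}{n}\la_0^{-1}$ and $b = (C_2-1)\sigma^2$. Then
\begin{equation}
\label{eq:main}
\E\, L_R(\hte_{RW}) - L(\be_*)
\leq C_1 \sigma^2 \frac{p_1}{n}
+ C_2 \frac{1}{p_1}\|\be_*\|_M^2 + b .
\end{equation}
\end{theorem}

We obtain it from a comparison of the two estimators.

\begin{claim}
\label{claim:compare}
$\E\,\hL(\hte_{RW}) \leq \E\, L_R(\hte_{RW})
\leq C_2\, \E\, L_R(\hte_R)$.
\end{claim}

This route has three further implications.

\vspace{10pt}
\noindent\textbf{Implication 1:} The bound holds for both training
labels and fresh labels.

\vspace{5pt}
The argument in \cite[Claims A.2 and A.5]{lan2026} evaluates the loss
on the labels used for fitting, so as written it bounds
$\E\,\hL(\hte_{RW})$. By Claim \ref{claim:compare}, the fresh-label
statement (\ref{eq:main}) implies the training-label one.

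\vspace{10pt}
\noindent\textbf{Implication 2:} $C_1$ can be replaced by $C_2$.

\vspace{5pt}
This is (\ref{eq:strong}) below. It divides the first term of the
bound by at least $n/n_1$ and leaves the other two terms unchanged.

\vspace{10pt}
\noindent\textbf{Implication 3:} Every expected loss bound for
$\hte_R$ gives one for $\hte_{RW}$.

\vspace{5pt}
For example, the refinement in \cite[Theorem 2]{thanei2017} can take
the place of Theorem \ref{thm:kaban}.

\section{Proof of Theorem \ref{thm:main}}

\paragraph{Step 1: Compare the training losses.}
We have
\begin{equation}
\label{eq:chain}
\la_0\, \E\,\hL(\hte_{RW})
\leq \frac1n \E \|W(A\hte_{RW} - Y)\|^2
\leq \frac1n \E \|W(A\hte_{R} - Y)\|^2
= \frac{n_1}{n}\, \E\,\hL(\hte_R).
\end{equation}
The first inequality is (\ref{eq:la0}) together with
$A\hte_{RW} - Y \in \Set$. The second is the optimality of
$\hte_{RW}$. The equality holds because $A\hte_R - Y$ is independent
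of $W$ and $\E[W^TW] = \frac{n_1}{n} I_n$. Thus
\begin{equation}
\label{eq:train}
\E\,\hL(\hte_{RW}) \leq C_2\, \E\,\hL(\hte_R).
\end{equation}
Since $\hte_R$ minimizes $\hL$ and the left side is positive and
finite, this also forces $C_2 \geq 1$.

\paragraph{Step 2: Pass to fresh labels.}
Suppose $A\hte = HY$ for a matrix $H$ determined by $(R,W)$. Then
\[
\|A\hte - Y\|^2
= \|A\hte - X\be_*\|^2 + \|E\|^2 - 2E^T(H - I_n)X\be_* - 2E^THE .
\]
Averaging over the noise and using (\ref{eq:losses}) gives Mallows'
identity,
\begin{equation}
\label{eq:mallows}
\E_{Y \mid R,W}\, L_R(\hte)
= \E_{Y \mid R,W}\, \hL(\hte) + \frac{2\sigma^2}{n}\mtr(H).
\end{equation}
For $\hte_R$, the matrix $H = AA^+$ has trace $\rank(A)$. For
$\hte_{RW}$, the matrix $H = A(WA)^+W$ has trace
$\mtr((WA)^+WA) = \rank(WA)$, which lies between $0$ and $\rank(A)$.
Put $d = \frac{2\sigma^2}{n}\E[\rank(A)]$. Then (\ref{eq:mallows}),
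(\ref{eq:train}) and $C_2 \geq 1$ give
\begin{equation}
\E\,\hL(\hte_{RW})
\leq \E\, L_R(\hte_{RW})
\leq \E\,\hL(\hte_{RW}) + d
\leq C_2\big(\E\,\hL(\hte_R) + d\big)
= C_2\, \E\, L_R(\hte_R),
\end{equation}
which is Claim \ref{claim:compare}.

\paragraph{Conclusion.}
Insert Theorem \ref{thm:kaban} and subtract $L(\be_*) = \sigma^2$:
\begin{equation}
\label{eq:strong}
\E\, L_R(\hte_{RW}) - L(\be_*)
\leq C_2 \sigma^2 \frac{p_1}{n}
+ C_2 \frac{1}{p_1}\|\be_*\|_M^2 + b .
\end{equation}
The squared norm of the first row of $W$ has mean $1$ and is at most
$\la_\uparrow^2(W)$. Hence
$C_1 \geq \la_0^{-1} = \frac{n}{n_1} C_2 \geq C_2$, and
(\ref{eq:main}) follows. \qed

\begin{remark}
If only the training-label bound is wanted, Step 2 can be skipped.
Using $R^T\be_*$ in place of $\hte_R$ in (\ref{eq:chain}), and then
the moment identity (\ref{eq:moment}), gives
\[
\E\,\hL(\hte_{RW}) \leq C_2\, \E\,\hL(R^T\be_*)
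= C_2\Big(\sigma^2 + \frac{1}{p_1}\|\be_*\|_M^2\Big).
\]
This is that bound with its $C_1$ term deleted.
\end{remark}

\section{Acknowledgments}

Theorem \ref{thm:main} and the constant $\la_0$ come from
\cite{lan2026}. Step 1 is the usual sketch-and-solve comparison
\cite{sarlos2006}; pairing a lower singular value bound with isotropy
in expectation is also the idea behind the subspace injections of
\cite{camano2025}. Lan and Yang themselves use the chain
(\ref{eq:chain}) in their Appendix B, but only for the side result
$\la_0 \leq n_1/n$. Identity (\ref{eq:mallows}) is the classical
covariance penalty \cite{mallows1973,efron2004}, and Raskutti and
Mahoney \cite{raskutti2016} give a corresponding relation between
residual and prediction error for sketched OLS without feature
compression. The contribution here is the observation that these two
steps give Claim \ref{claim:compare}, and with it the whole theorem.

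For Gaussian $W$ and $r = \rank(A) \leq n_1 - 2$, the exact factor by
which sketching inflates the expected training loss is known to be
$1 + r/(n_1 - r - 1)$; see \cite{bartan2020} and
\cite[Theorem 2.1]{epperly2026}. That sharper result rests on an
inverse Wishart moment and is not used here. Deriving
(\ref{eq:main}) from it would still require comparing its factor with
the constants built from $\la_0$, which is what Step 1 does.

\appendix

\section{Proof of Theorem \ref{thm:kaban}}
\label{app:kaban}

The argument follows \cite{kaban2014}. Its moment computation, which
\cite{lan2026} imports by citation, is written out so that the proof of
Theorem \ref{thm:main} depends on no cited result.

\begin{proof}
Let $P = AA^+$, the orthogonal projection onto the column span of $A$.
Then $A\hte_R - X\be_* = PE + (P - I_n)X\be_*$ is an orthogonal sum.
Moreover, $PX\be_*$ is at least as close to $X\be_*$ as $AR^T\be_*$
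is. Since $\E\|PE\|^2 = \sigma^2\, \E[\mtr(P)] \leq \sigma^2 p_1$,
\begin{equation}
\label{eq:biasvar}
\E\, L_R(\hte_R) - \sigma^2
\leq \sigma^2\frac{p_1}{n} + \frac1n \E\|X(RR^T\be_* - \be_*)\|^2 .
\end{equation}
The vector $RR^T\be_*$ is an average of $p_1$ independent copies of
$gg^T\be_*$, where $g \sim N(0,I_p)$. Each copy has mean $\be_*$ and
covariance $\|\be_*\|^2 I_p + \be_*\be_*^T$. Indeed, by rotation and
scaling it suffices to take $\be_* = e_1$, and $g_1 g$ has mean $e_1$
and covariance $\mathrm{diag}(2,1,\ldots,1)$. Therefore
\begin{equation}
\label{eq:moment}
\frac1n \E\|X(RR^T\be_* - \be_*)\|^2
= \frac{1}{p_1}\mtr\big(\Sigma(\|\be_*\|^2 I_p + \be_*\be_*^T)\big)
= \frac{1}{p_1}\|\be_*\|_M^2 .
\end{equation}
Substituting into (\ref{eq:biasvar}) finishes the proof.
\end{proof}

\end{document}
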